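\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}

\title{Universal Feedback Communication over a Real Individual Noise Sequence: Power Adaptation Succeeds Where Rate Adaptation Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\vr{\mathbf}
\def\Pr{\mathrm{Pr}}
\def\half{\frac{1}{2}}

\begin{document}
\maketitle

\begin{abstract}
We study a real additive channel with perfect feedback and common randomness, whose noise is an unknown predetermined sequence with a known bound on its power. We give a fixed rate scheme that is universal in the sense of Ziv and Lempel. Up to arbitrarily small losses in rate and power, it needs no more power than the best fixed rate feedback code designed for the full empirical statistics of the noise, and no more than any reliable fixed rate finite-state code with continuous maps. In particular it operates at the feedback capacity of every stationary ergodic noise within the power bound. We then show that, over a fixed horizon, no scheme that fixes the power and adapts the rate meets the same benchmark for all sequences, even if it is given any finite multiple of the power. For bounded rates, the multiple needed to come within $\Delta$ bits is of order $\log(1/\Delta)$.
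\end{abstract}

\section{Introduction}
Consider the real channel
\begin{equation}
y_i=x_i+s_i ,
\end{equation}
where the transmitter sees the past outputs and the noise is an arbitrary sequence, fixed in advance and unknown at both ends. Lomnitz and Feder \cite{LF} added random signs to the Schalkwijk--Kailath scheme \cite{SK}. They showed that it then carries a fixed rate $R$ with mean power about $(2^{2R}-1)N$, where $N$ is the power of the noise sequence. This is what white Gaussian noise requires. Interference that is predictable, impulsive or discrete may require far less from a system designed for it. We ask whether a single scheme can do as well as that system on every sequence.

For finite alphabets without input costs the question is well understood. Shayevitz and Feder \cite{SF} and Eswaran et al.\ \cite{ESSG} attained the first order empirical capacity. Lomnitz and Feder competed with all finite block codes, on modulo-additive channels \cite{LF1} and on channels with fading memory \cite{LF2}. Misra and Weissman \cite{MW} competed with finite-state feedback codes on modulo-additive channels, in analogy with Ziv and Lempel \cite{ZL}. All these schemes adapt the rate. For the real channel, the closest results we know attain Gaussian formulas: by adapting the power \cite{LF}, by adapting the rate \cite{LFind}, or with no randomness when the noise power is known \cite{HMS}.

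Theorem~\ref{th:power} answers the question for noise of bounded power. It replaces the Gaussian channel of the same power by the stationary channel with the same empirical statistics of all orders. Its power bound holds with high probability in each transmission, and not just in the mean.

In \cite{LF} the power, rather than the rate, was adapted for simplicity. Theorem~\ref{th:rate} shows that the choice matters. The least power for a given rate can be attained universally, but its inverse function, the largest rate for a given power, cannot. No finite power margin closes the gap.

Several of our tools are borrowed. An encoder that selects among codes by exponential weights \cite{CBL} and informs the decoder appears in lossy source coding \cite{LL,WM}. Describing the errors after the fact is an old idea in feedback coding \cite{OW}. Mannor, Tsitsiklis and Yu \cite{MTY} showed that a budget constraint can make the best decision in hindsight unattainable in online learning, and our price rule for adapting the rate is that of one-way trading \cite{EFKT}.

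\section{Statement of the main results}
Logarithms are to base 2. A \emph{family} assigns to infinitely many $n$ a sequence $\vr s\in\mathbb R^n$ with $\|\vr s\|^2\le nN^*$. The prefixes of one infinite sequence of power below $N^*$ are an example. The family has \emph{statistics} $\mu$ if, for every $k$ and every bounded continuous $\varphi$ on $\mathbb R^k$,
\begin{equation}\label{eq:stat}
\frac1n\sum_{i=0}^{n-k}\varphi(s_{i+1},\dots,s_{i+k})\to E_\mu\,\varphi(S_1,\dots,S_k).
\end{equation}
By tightness, every family has a subfamily with statistics. The process law $\mu$ is stationary, but need not be ergodic, and $E_\mu S_1^2\le\liminf\|\vr s\|^2/n$.

A \emph{block code} $c$ sends $b$ uniform bits in $k$ channel uses. It may use feedback, common randomness and arbitrary measurable maps. Let $P(c,\mu)$ and $e(c,\mu)$ be its expected energy and its expected number of wrong bits under noise $\mu$, both divided by $k$. Define $\Pi(\mu,R)$ as the infimum of all $P$ such that codes with $b\ge kR$ and $P(c,\mu)\le P$ can make $e(c,\mu)$ arbitrarily small. This is the least power for rate $R$ when $\mu$ is known. Its inverse
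\[
C(\mu,P)=\sup\{R:\ \Pi(\mu,R)\le P\}
\]
is the feedback capacity under an expected power constraint.

A \emph{finite-state code} $F$ works in periods of $k$ channel uses and has rate $b/k$. The encoder and the decoder each carry a state from a finite set from one period to the next. In each period:
\begin{itemize}
\item The encoder reads $b$ new uniform bits. Each input is a bounded function of these bits, the encoder's state, and the earlier outputs of the period.
\item The encoder draws its next state from a law that depends on its state, the bits and the outputs of the period. The decoder draws its next state from a law that depends on its state and the outputs.
\item The decoder's new state determines its estimate of the bits read $d$ periods earlier, for a fixed $d\ge0$.
\end{itemize}
These maps and laws may also depend on a fresh shared random variable with finitely many values. They must be continuous in the outputs. Some such condition is needed, since a merely measurable decoder could look up the noise in a table. We write $P(F,\vr s)$ and $e(F,\vr s)$ for the expected energy and the expected number of wrong decisions on $\vr s$, divided by $n$.

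\begin{theorem}\label{th:power}
Let $N^*>0$ and $R>\delta>0$. There are a constant $\lambda$ and, for each large $n$, a scheme of fixed rate $R-\delta$ using perfect feedback and common randomness, such that the following hold for every message.

(a) For all large $n$ and all $\vr s$ with $\|\vr s\|^2\le nN^*$, the error probability is at most $\delta$.

(b) For every family with statistics $\mu$, and all large $n$ in the family, with probability at least $1-\delta$,
\[
\tfrac1n\|\vr X\|^2\le\Pi(\mu,R)+\delta .
\]

(c) For every finite-state code $F$ of rate above $R$, all large $n$ and all $\vr s$ with $\|\vr s\|^2\le nN^*$, with probability at least $1-\delta$,
\[
\tfrac1n\|\vr X\|^2\le P(F,\vr s)+\lambda\,e(F,\vr s)+\delta .
\]
\end{theorem}

The scheme and $\lambda$ depend on neither $\mu$ nor $F$. If the noise is drawn from a stationary ergodic law $\mu$ with $E_\mu S_1^2<N^*$, then it has statistics $\mu$ almost surely. So one scheme is optimal, up to $\delta$, for all these channels.

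A \emph{rate adaptive scheme with power $P'$} is given an infinite string of uniform bits, always satisfies $\|\vr X\|^2\le nP'$, and outputs a finite string at time $n$. It too may use feedback and common randomness. We say that a function $G(\mu)$ \emph{can be guaranteed} with power $P'$ if for all $N^*,\delta>0$ there are such schemes with the following property. For every family with statistics $\mu$, and all large $n$ in it, with probability at least $1-\delta$ the output is a prefix of the message of length at least $n(G(\mu)-\delta)$.

\begin{theorem}\label{th:rate}
Let $P,R^*,\rho>0$ and $C^*(\mu)=\min\{C(\mu,P),R^*\}$.

(a) $C^*-R^*e^{-\rho}$ can be guaranteed with power $\rho P$.

(b) If $C^*-\Delta$ can be guaranteed with power $\rho P$, then
\[
\Delta\ge\frac{\min\{R^*,1\}}{36(\rho+2)}\;8^{-\rho}.
\]

(c) If $\theta C^*$ can be guaranteed with power $P$, for a constant $\theta$, then $\theta\le8/9$.
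\end{theorem}

\section{Presentation and analysis of the scheme}\label{sec:scheme}
\subsection{Two building blocks}
We charge a price $\lambda>0$ for each wrong bit, and define
\begin{equation}\label{eq:V}
V_\lambda(\mu,R)=\inf_{c:\ b\ge kR}\big[P(c,\mu)+\lambda e(c,\mu)\big]\le\Pi(\mu,R).
\end{equation}
The \emph{cost} of a transmission is its energy plus $\lambda$ times its number of wrong bits. Let $\varphi_c(s_1,\dots,s_k)$ be the expected cost of the code $c$ given the noise, divided by $k$.

\begin{lemma}\label{lem:library}
There is a countable set $\mathcal C$ of block codes with bounded inputs, each with $\varphi_c$ bounded and continuous, such that for all $\mu,R,\lambda$,
\[
V_\lambda(\mu,R)=\inf\{E_\mu\varphi_c:\ c\in\mathcal C,\ b=\lceil kR\rceil\}.
\]
\end{lemma}
\begin{proof}
In each dimension fix a countable set of continuous compactly supported functions that is dense, in the supremum norm, among all such functions. In dimension zero take the rationals. These sets are dense in $L^1$ and $L^2$ of every Borel probability measure.

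Feedback reveals the past noise, so a deterministic encoder can be written as $x_i=f_i(m,s_1^{i-1})$, where $m$ is the message. Let $\mathcal C$ consist of the codes in which each $f_i(m,\cdot)$ is one of the chosen functions, and the decoder declares bit $j$ to be 1 with probability $g_j(y_1^k)$. Here $g_j$ is a chosen function clipped to $[0,1]$, and the decoder's coin tosses are common randomness. Then $\varphi_c$ is bounded and continuous.

Take any code of finite cost in \eqref{eq:V}. Regard all bits beyond $\lceil kR\rceil$ as randomness, and fix the randomness at a value whose cost is at most the average. Approximate each bit decision by a $g_j$ in $L^1$ of the output law. With the $g_j$ fixed, approximate each $f_i(m,\cdot)$ in $L^2(\mu)$. Since the $g_j$ are bounded and uniformly continuous, both steps change the cost by as little as we wish.
\end{proof}

The second block is the scheme of \cite{LF}. We include its short analysis.

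\begin{lemma}\label{lem:sk}
Let $a>2^{r}>1$ and $\beta=1-a^{-2}$. There is a feedback code that sends $\lceil mr\rceil$ bits in $m$ channel uses and satisfies, for every message and every noise sequence,
\[
E\|\vr X\|^2\le W,\qquad W=1/\beta+(a^2-1)\|\vr s\|^2 .
\]
Its error probability is at most $16\,(2^r/a)^{2m}\,W$.
\end{lemma}
\begin{proof}
Represent the message by a point $\xi_1\in[0,1)$ on a grid of spacing $2^{-\lceil mr\rceil}$. With independent shared random signs $D_i$, send $X_i=D_i\xi_i$ and put
\[
\xi_{i+1}=a(\xi_i-\beta D_iY_i)=\xi_i/a-a\beta D_is_i .
\]
Then $E\xi_{i+1}^2=a^{-2}E\xi_i^2+a^2\beta^2s_i^2$. Summing gives $\sum_{i\le m+1}E\xi_i^2\le W$. The receiver computes $\beta\sum_{i\le m}a^{1-i}D_iY_i$, which equals $\xi_1-a^{-m}\xi_{m+1}$, and rounds it to the grid. Chebyshev's inequality bounds the error probability.
\end{proof}

Averaging over the noise and letting $a\downarrow2^R$ gives
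\begin{equation}\label{eq:gauss}
\Pi(\mu,R)\le(2^{2R}-1)\,E_\mu S_1^2 .
\end{equation}

\subsection{The feedback transmission scheme}
The parameters $\eta,r,\lambda>0$ are constants, chosen in Section~\ref{sec:param}. The block consists of $T=\lfloor(1-\eta)n/K\rfloor$ frames of length $K=\lfloor\sqrt n\rfloor$, followed by a final segment of at least $\eta n$ symbols.

Put $\bar R=R+1$ and enumerate the codes of $\mathcal C$ whose rates $b/k$ lie in $[R,\bar R]$. The scheme uses the first $J$ of them. We let $J\to\infty$ so slowly that $J$, and the lengths and squared inputs of these codes, are all at most $\log n$.

To \emph{run $c$ in a frame}, the transmitter is silent for a shared random number of symbols, uniform on $\{0,\dots,k-1\}$. It then uses $c$ in $\lfloor K/k\rfloor-1$ consecutive blocks and is silent for the rest of the frame. The bits given to $c$ are the next message bits, added modulo 2 to fresh shared random bits. The message is padded with zeros if it runs out.

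Let $\ell_t(c)$ be the expected cost of running $c$ in frame $t$, divided by $n$. It depends only on the noise in that frame. So at the end of the frame the transmitter can compute it for every $c$, including the codes it did not run.

Put $\gamma_t(c)=-\ell_t(c)$ and $\Gamma=n^{-1/2}\log^2n$. In frame $t$ the transmitter runs a code drawn afresh from the distribution
\begin{equation}\label{eq:weights}
w_t(c)\ \propto\ \exp\Big(\frac1{\Gamma\sqrt T}\sum_{u<t}\gamma_u(c)\Big).
\end{equation}
During the frames the receiver only records the outputs.

The transmitter knows the outputs and the common randomness, so it knows which bits the chosen decoders will get wrong. In the final segment it sends the indices of the $T$ chosen codes and the positions of the wrong bits. It uses Lemma~\ref{lem:sk} with rate $r$ and $a=2^{2r}$, and stays silent if the description does not fit. The receiver decodes the final segment, applies the indicated decoders to the frames, corrects the listed bits and removes the scrambling.

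\subsection{Power analysis}
Write $\langle w,\ell\rangle=\sum_cw(c)\ell(c)$ and $L_t=\sum_{u\le t}\langle w_u,\ell_u\rangle$. For large $n$ the cost of a frame, divided by $n$, lies in $[0,\Gamma]$.

We use the standard bound for exponential weights \cite[Theorem 2.2]{CBL}. For arbitrary gains with $|\gamma_u(c)|\le\Gamma$, the rule \eqref{eq:weights} satisfies, for all $t\le T$ and all $J$ codes $c$,
\begin{equation}\label{eq:regret}
\sum_{u\le t}\langle w_u,\gamma_u\rangle\ge\sum_{u\le t}\gamma_u(c)-\Gamma\sqrt T\,(1+\ln J).
\end{equation}
The last term tends to zero.

When $c$ is run in a frame, a block starts at any given position with probability at most $1/k$. Hence, on a family with statistics $\mu$,
\begin{equation}\label{eq:slide}
\sum_{t\le T}\ell_t(c)\le\frac1n\sum_{i=0}^{n-k}\varphi_c(s_{i+1}^{i+k})\to E_\mu\varphi_c .
\end{equation}
Every fixed code of the enumeration is eventually among the first $J$. So \eqref{eq:regret}, \eqref{eq:slide} and Lemma~\ref{lem:library} give
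\begin{equation}\label{eq:L}
\limsup L_T\le V_\lambda(\mu,R).
\end{equation}

The distributions $w_t$ are functions of $\vr s$ alone, and the scrambled bits are independent and uniform. The costs of different frames are therefore independent. Their sum, divided by $n$, has mean $L_T$ and variance at most $T\Gamma^2\to0$. Thus, uniformly in $\vr s$ and the message, with probability tending to one,
\begin{equation}\label{eq:conc}
\tfrac1n\,(\text{total cost of the frames})=L_T+o(1).
\end{equation}

By Lemma~\ref{lem:sk}, the expected energy of the final segment is at most $(2^{4r}-1)nN^*+O(1)$. Suppose that
\begin{equation}\label{eq:r}
(2^{4r}-1)N^*\le\eta^2/2 .
\end{equation}
By Markov's inequality, for large $n$ this energy exceeds $\eta n$ with probability at most $\eta$.

\subsection{Error analysis}\label{sec:error}
Put $\Lambda=(2^{2R}-1)N^*$. Then $L_T\le\Lambda+o(1)$ uniformly over $\|\vr s\|^2\le nN^*$. Otherwise the offending sequences would contain a subfamily with statistics, contradicting \eqref{eq:L}, \eqref{eq:V} and \eqref{eq:gauss}.

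By \eqref{eq:conc}, with probability tending to one the frames contain at most $n(\Lambda+1)/\lambda$ wrong bits, among at most $n\bar R$ bits. Let $h_b$ be the binary entropy function, and suppose that
\begin{equation}\label{eq:lambda}
\frac{\Lambda+1}{\lambda\bar R}<\half,\qquad
\bar R\,h_b\Big(\frac{\Lambda+1}{\lambda\bar R}\Big)\le\frac{\eta r}2 .
\end{equation}
Then the positions of the wrong bits take at most $\eta rn/2+O(1)$ bits to describe. The code indices take $o(n)$ bits. The description fits in the final segment, which carries at least $\eta rn$ bits. By Lemma~\ref{lem:sk} it is received correctly with probability tending to one, uniformly in $\vr s$. In that case every bit sent in the frames is recovered.

\subsection{Setting the parameters}\label{sec:param}
Take $\eta=\delta/(3\bar R)$. Then choose $r$ to satisfy \eqref{eq:r}, and $\lambda$ to satisfy \eqref{eq:lambda}. The frames carry at least $T(K-2\log n)R$ bits, which exceeds $n(R-\delta)$ for large $n$. This proves Theorem~\ref{th:power}(a).

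On a family with statistics $\mu$, for large $n$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:final}
\tfrac1n\|\vr X\|^2\le V_\lambda(\mu,R)+\delta/2 .
\end{equation}
Together with \eqref{eq:V}, this proves part (b).

\section{Comparison with finite-state codes}
A finite-state code can remember an event for an unbounded time, which a block code cannot. The next lemma shows that this does not help it.

\begin{lemma}\label{lem:fs}
If $F$ has rate above $R$, then on every family with statistics $\mu$,
\[
v:=\liminf\,[P(F,\vr s)+\lambda e(F,\vr s)]\ge V_\lambda(\mu,R).
\]
\end{lemma}
\begin{proof}
Pass to a subfamily on which the lower limit is a limit. Let $Z$ consist of the two states and the bits read in the last $d$ periods. Let $H_i$ consist of $i\bmod k$ and the value of $Z$ at the latest period boundary up to time $i$. Given the noise, $(H_i)$ is a Markov chain on a finite set. Its transition into $H_i$ depends continuously on $s_{i-k+1}^i$. The expected cost of a period, given $Z$ at its start and its noise, is bounded and continuous.

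Choose a time uniformly from $\{1,\dots,n\}$ and move it to the origin. Along a further subfamily, the shifted process converges in law to a two-sided stationary process $(H_i,S_i)$, whose noise $S$ has law $\mu$. By continuity, the law of $H_i$ given all of $S$ and the earlier $H_j$ is still the same transition law. Also by continuity, the first, second and every later full period after time zero each have expected cost $kv$.

We claim that the future noise says nothing more about $H_0$ than the past noise does. Let $p_i$ be the law of $H_0$ given $S_{\le i}$, and $p_\infty$ its law given $S$. The transition matrix $A_i$ from time $0$ to time $i$ is a function of $S_{\le i}$. So the laws of $H_i$ given $S_{\le i}$ and given $S$ are $p_iA_i$ and $p_\infty A_i$. By stationarity,
\[
E\|p_0-p_\infty\|_1=E\|p_iA_i-p_\infty A_i\|_1\le E\|p_i-p_\infty\|_1 .
\]
The right side tends to zero by martingale convergence, so $p_0=p_\infty$. By martingale convergence again, the law of $H_0$ given $S_{-D+1}^0$ is within some $\epsilon_D$ of $p_\infty$ in expected $\ell_1$ distance, where $\epsilon_D\to0$.

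We now build a block code for $\mu$. The transmitter is silent for $D\ge k$ symbols, so both ends learn the noise in them. Using common randomness, they draw $H_0$ from its conditional law given that noise. They stay silent until the next period boundary, and draw the next value of $Z$ from the transition law. Then they run $F$ for $Q+d$ periods, with message bits in the first $Q$ and random bits in the last $d$.

The joint law of $H_0$ and the whole noise is within $\epsilon_D$ of the stationary one, whatever $Q$ is. So the code carries $Qb$ bits in $D+k(Q+d+1)$ symbols, at expected cost at most $(Q+d)(kv+O(\epsilon_D))$. Let $Q\to\infty$ and then $D\to\infty$. The rate tends to $b/k>R$, and the cost per symbol is at most $v$ in the limit.
\end{proof}

If Theorem~\ref{th:power}(c) failed for infinitely many $n$, the offending sequences would contain a subfamily with statistics. This contradicts \eqref{eq:final} and Lemma~\ref{lem:fs}, and completes the proof of Theorem~\ref{th:power}.

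\section{Adapting the rate}
\subsection{A scheme with a power margin}
We prove Theorem~\ref{th:rate}(a) by modifying the scheme of Section~\ref{sec:scheme}. Put $\bar R=R^*+1$, $\Lambda=\rho P$ and $\Delta=R^*e^{-\rho}$. Take a small $\eta>0$, and choose $r,\lambda$ by \eqref{eq:r} and \eqref{eq:lambda}. Enumerate all codes of $\mathcal C$ with rate at most $\bar R$, together with the silent code, which has no bits and no cost.

Let $B(c)$ be the number of bits that $c$ carries in a frame, divided by $n$. In \eqref{eq:weights} use the gains
\[
\gamma_t(c)=B(c)-q_t\,\ell_t(c),\qquad q_t=\frac\Delta P\,e^{L_{t-1}/P}.
\]
Thus energy becomes more expensive as it is spent. Let $t^*$ be the first frame with $L_t\ge\rho P-2\eta$, or $T$ if there is none. After frame $t^*$ use the silent code. For $t\le t^*$ we have $q_t\le R^*/P$, so $|\gamma_t(c)|\le\Gamma$ for large $n$.

The weights and $t^*$ are still functions of $\vr s$ alone, and $L_{t^*}\le\rho P-2\eta+o(1)$. As before, with probability at least $1-\eta-o(1)$, the total energy is below $n\rho P$ and all bits sent are recovered. The transmitter stops if it would ever exceed $n\rho P$. By independence of the frames, the rate delivered is $\hat R+o(1)$ with probability tending to one, where $\hat R=\sum_{t\le t^*}\langle w_t,B\rangle$.

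The increments of $L_t$ tend to zero uniformly, so
\[
\sum_{t\le t^*}q_t\langle w_t,\ell_t\rangle=\Delta\big(e^{L_{t^*}/P}-1\big)+o(1).
\]
Since $q_t$ is nondecreasing, \eqref{eq:regret} gives, for every fixed $c$,
\begin{equation}\label{eq:price}
\hat R\ge t^*B(c)-\Delta+\Delta e^{L_{t^*}/P}\Big(1-\frac1P\sum_{t\le t^*}\ell_t(c)\Big)-o(1).
\end{equation}

If $L_{t^*}\ge\rho P-2\eta$, take $c$ to be the silent code. Then $\hat R\ge R^*e^{-2\eta/P}-\Delta-o(1)$.

Otherwise $t^*=T$ and $\Delta e^{L_T/P}\le R^*$. Put $R=C^*(\mu)-\eta$, which we may assume positive. Since $\Pi(\mu,R)\le P$, Lemma~\ref{lem:library} provides a code in the enumeration with rate at least $R$ and $E_\mu\varphi_c\le P+\eta$. By \eqref{eq:slide} and \eqref{eq:price},
\[
\hat R\ge(1-\eta)R-\Delta-\eta R^*/P-o(1).
\]
In both cases $\hat R\ge C^*(\mu)-\Delta-\delta/2$ for small $\eta$ and large $n$, where $\eta$ does not depend on $\mu$. This proves part (a).

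\subsection{Noise that gives some rate for free}
For $f\ge0$ and $\sigma,\varepsilon>0$, let $Q_\varepsilon(f,\sigma)$ be the law of a variable $S\sim\mathcal N(0,\sigma^2)$, conditioned on the fractional part of $S/\varepsilon$ being less than $2^{-f}$. As $\varepsilon\to0$, the indicator of this event converges weak-$*$ to the constant $2^{-f}$. So $Q_\varepsilon$ converges weakly to $\mathcal N(0,\sigma^2)$, its first two moments converge, and its differential entropy satisfies
\begin{equation}\label{eq:comb}
h(Q_\varepsilon)\to\tfrac12\log(2\pi e\sigma^2)-f .
\end{equation}

A \emph{phase} $(\tau,f,\sigma)$ is a run of $\tau n$ channel uses, up to rounding, with i.i.d.\ noise of law $Q_\varepsilon(f,\sigma)$. A \emph{scenario} is a finite succession of independent phases $(\tau_i,f_i,\sigma_i)$, with $\sum_i\tau_i=1$ and distinct $\sigma_i$. For all $n$ we take the noise of a phase to be a prefix of the same i.i.d.\ sequence. By the strong law of large numbers, if $N^*$ is large enough, the noise for large $n$ is almost surely a family with statistics $\mu$. Here $\mu$ is the mixture of the i.i.d.\ laws with weights $\tau_i$.

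\begin{lemma}\label{lem:scenario}
(i) If $p_i\ge0$ and $\sum_i\tau_ip_i\le P$, then
\[
\liminf_{\varepsilon\to0}C(\mu,P)\ge\min_i\Big[f_i+\tfrac12\log(1+p_i/\sigma_i^2)\Big].
\]

(ii) Suppose a bounded function $G$ is guaranteed by schemes whose expected energy in phase $i$ is $nPu_i$. Then
\[
G(\mu)\le\sum_i\Big[\tau_if_i+\frac{Pu_i}{2\sigma_i^2\ln2}\Big]+o(1),
\]
where $o(1)$ vanishes as $n\to\infty$, $\delta\to0$ and $\varepsilon\to0$, in this order.
\end{lemma}
\begin{proof}
(i) By continuity of the right side we may assume that all $p_i>0$. For independent $X\sim\mathcal N(0,p)$ and $S\sim Q_\varepsilon(f,\sigma)$,
\[
I(X;X+S)=h(X)+I(S;X+S)-h(S).
\]
Mutual information is lower semicontinuous under weak convergence. So by \eqref{eq:comb} the lower limit of this expression is at least $f+\half\log(1+p/\sigma^2)$.

For small $\varepsilon$ the laws of the phases are distinct. Under $\mu$, a block code of length $k$ can stay silent for $\lceil\sqrt k\rceil$ symbols, from which both ends identify the component $i$ with error probability tending to zero. It then uses an ordinary code for that memoryless channel, with power $p_i$. Its expected power is at most $P+o(1)$, and Shannon's coding theorem gives the claim.

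(ii) We may assume $G(\mu)>\delta$. By Fatou's lemma, the first $\lfloor n(G(\mu)-\delta)\rfloor$ bits are decoded with probability at least $1-\delta-o(1)$ under the random noise. The information that the outputs carry about the message, given the common randomness, is at most $\sum_t[h(Y_t)-h(S_t)]$. The input $X_t$ is independent of $S_t$. With $v_t$ the variance of $S_t$, we obtain, as in \cite{Ihara},
\[
h(Y_t)-h(S_t)\le\tfrac12\log(2\pi ev_t)-h(S_t)+\frac{EX_t^2}{2v_t\ln2}.
\]
Now apply \eqref{eq:comb} and Fano's inequality.
\end{proof}

For $0<\nu\le\half$ put
\[
\sigma^2(\tau)=\frac{P}{\tau(2^{2\nu}-1)},\qquad
\kappa=\frac{2^{2\nu}-1}{2\nu\ln2}\le1+\nu .
\]
The inequality holds because $\kappa$ is convex in $\nu$, tends to 1 as $\nu\to0$, and equals $1/\ln2$ at $\nu=\half$.

In a phase $(\tau,f,\sigma(\tau))$, Lemma~\ref{lem:scenario}(i) offers rate $f$ at no cost and rate $f+\nu$ for the whole budget $P$. In Lemma~\ref{lem:scenario}(ii), such a phase contributes $\tau(f+\kappa\nu u)$.

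We also use \emph{closing} phases $(\tau,f,\sigma_0)$ with $\sigma_0$ very large. They offer rate $f$ at no cost and contribute $\tau f+O(\sigma_0^{-2})$. Below, $o(1)$ also includes this last term, and $\sigma_0\to\infty$ is the final limit taken.

\subsection{No finite margin suffices}
To prove Theorem~\ref{th:rate}(b), set
\[
m=\lceil3\rho/2\rceil+1,\qquad\nu=\frac{\min\{R^*,1\}}{m+1},
\]
\[
R_j=R^*-(j-1)\nu,\qquad\tau_i=\tfrac34\,4^{i-m}.
\]
Note that $\sum_{i=1}^m\tau_i<1$. For $1\le j\le m$, scenario $j$ consists of the phases $(\tau_i,R_{i+1},\sigma(\tau_i))$ for $i=1,\dots,j$, followed by a closing phase with $f=R_j$. Use one value of $N^*$ for all $m$ scenarios.

In scenario $j$, rate $R_j$ is free in every phase except phase $j$, where it costs the whole budget. Hence $C^*(\mu)\ge R_j-o(1)$.

A scheme cannot tell the scenarios apart before they differ. So its expected energy $nPu_i$ in phase $i$ is the same in all scenarios $j\ge i$. Scenario $m$ shows that $\sum_iu_i\le\rho$. Lemma~\ref{lem:scenario}(ii), applied to scenario $j$, gives
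\begin{multline*}
R_j-\Delta\le\sum_{i\le j}\tau_i(R_{i+1}+\kappa\nu u_i)\\
+\Big(1-\sum_{i\le j}\tau_i\Big)R_j+o(1).
\end{multline*}
Put $g_j=\sum_{i\le j}\tau_iu_i$. Since $R_j-R_{i+1}=(1-(j-i))\nu$,
\begin{align*}
\kappa g_j&\ge\tau_j\sum_{d=0}^{j-1}(1-d)4^{-d}-\frac\Delta\nu-o(1)\\
&\ge\frac89\,\tau_j-\frac\Delta\nu-o(1).
\end{align*}
The second line holds because the infinite series sums to $8/9$ and its omitted terms are not positive.

Summation by parts gives
\[
\sum_{i=1}^mu_i=\frac34\sum_{j<m}\frac{g_j}{\tau_j}+\frac{g_m}{\tau_m},
\]
and the coefficients of the $g_j$ here add up to $1/\tau_1$. Substituting the bounds on $g_j$ and taking the limits,
\[
\kappa\rho\ge\frac23(m-1)+\frac89-\frac\Delta{\nu\tau_1}.
\]
On the other hand,
\[
\kappa\rho\le\rho+\frac\rho{m+1}\le\rho+\frac23\le\frac23m .
\]
Therefore $\Delta\ge\frac29\nu\tau_1=\frac23\nu4^{-m}$. Since $m\le3\rho/2+2$, this gives the bound in part (b).

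\subsection{Equal power}
For Theorem~\ref{th:rate}(c), take $\nu\le\min\{R^*,1\}/2$ and two scenarios. Both start with the phase $(\frac13,\nu,\sigma(\frac13))$, in which the scheme has expected energy $nPu$.

The first scenario ends with a closing phase with $f=2\nu$. Then $C^*\ge2\nu-o(1)$, and Lemma~\ref{lem:scenario}(ii) gives
\[
\theta\le\frac{5+\kappa u}6+o(1).
\]
The second ends with the phase $(\frac23,0,\sigma(\frac23))$. Then $C^*\ge\nu-o(1)$. The expected energy left for this phase is at most $nP(1-u)$, so
\[
\theta\le\frac{1+\kappa u+2\kappa(1-u)}3+o(1).
\]
Add $\frac23$ of the first inequality to $\frac13$ of the second. The terms in $u$ cancel, leaving $\theta\le(6+2\kappa)/9$. As $\nu\to0$ we have $\kappa\to1$, so $\theta\le8/9$. This completes the proof of Theorem~\ref{th:rate}.

\section{Discussion}
The two theorems differ for a simple reason. At a fixed rate, the cost of a code adds up over time, and competing with the best code is an ordinary prediction problem. At a fixed power, the right amount to spend now depends on noise that has not yet arrived. This difficulty is absent from the finite alphabet results \cite{LF1,LF2,MW}, where there is no budget. It is also absent from the Gaussian benchmark $\half\log(1+P/N)$, which is convex in $N$, so that constant power is enough.

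By \eqref{eq:gauss}, Theorem~\ref{th:power} contains the guarantee of \cite{LF} for predetermined sequences, up to $\delta$ in the rate. It also gives the per-transmission power bound whose absence was noted there. The gain over the Gaussian formula can be arbitrarily large. For example, i.i.d.\ noise of law $Q_\varepsilon(f,\sigma)$ has almost the same covariances as white Gaussian noise of variance $\sigma^2$. Yet for $R<f$ the power it requires tends to zero with $\varepsilon$. For stationary ergodic Gaussian noise, the benchmark is the feedback capacity studied in \cite{Kim}.

The results have several limitations. The noise must be predetermined, whereas \cite{LF} also allows it to depend on past inputs. The bound $N^*$ must be known. The library of codes grows very slowly, and we claim no rate of convergence and no practical complexity. The benchmark consists of fixed rate codes. When $\mu$ is not ergodic, a system that knows the sequence may do better still by moving rate from one part of the block to another. Finally, the lower bounds of Theorem~\ref{th:rate} use noise whose law changes within the block, so they do not rule out rate adaptation over stationary ergodic noise.

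Theorem~\ref{th:rate} places the exponential decay rate of the least shortfall, as a function of $\rho$, between $1$ and $\ln8$. Its exact value remains open, as does the best fraction of the capacity that can be guaranteed at equal power.

\end{document}
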